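\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,tcolorbox,a4wide,hyperref}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newenvironment{claimproof}{\begin{proof}[Proof of the claim]\renewcommand{\qedsymbol}{$\lhd$}}{\end{proof}}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Fam}{\mathfrak{F}}
\newcommand{\IntCone}{\mathsf{IntCone}}
\newcommand{\enc}{\mathsf{enc}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\NBP}{\textsc{Nested Bin Packing}}
\newcommand{\PNC}{\textsc{Point in Nested Cone}}

\title{Detecting Points in Nested Integer Cones\\ Takes a Tower of Exponentials}
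\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deciding whether a vector is a sum of integer points of a $d$-dimensional polytope is now known to be fixed-parameter tractable, with a doubly-exponential dependence on $d$ that is conditionally optimal. The same holds for \textsc{Bin Packing} with $d$ item sizes. We determine the complexity of both problems when the summation is nested $k$ times, that is, when bins are placed in larger bins and every level has its own capacity.

We give an algorithm with running time $\exp_{k+1}(\Oh(d))\cdot\enc^{\Oh(1)}$, where $\exp_j$ is the $j$-fold exponential, $\enc$ is the bitsize of the input, and the hidden constants are absolute. For every fixed $k$, the term $\Oh(d)$ cannot be replaced by $o(d)$ unless $\mathsf{NP}\subseteq\mathsf{SUBEXP}$. For a large enough constant number of item sizes, the packing problem is polynomial-time solvable with $\log^*\enc-\Oh(1)$ levels and $\mathsf{NP}$-hard with $\log^*\enc$ levels. The algorithm extends Lenstra's theorem to existential Presburger arithmetic with arbitrarily nested Kleene stars.
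\end{abstract}

\section{Introduction}

Suppose that items are packed into boxes, boxes onto pallets, and pallets into trucks, with a weight limit on every box, pallet, and truck. In general, there are $k$ levels of bins. We have $b_k$ bins of level $k$, and every bin of level $i+1$ contains $b_i$ bins of level $i$. The items come in $d$ different sizes, with multiplicities given in binary. They must be distributed among the bins of level $1$ so that no bin of level $i$ holds a total size above $C_i$. We call this problem \NBP. Read from the top down, it is a basic form of multistage cutting stock~\cite{Zak02}: rolls are slit into narrower rolls on successive machines, which have limited widths and numbers of knives.

The case $k=1$ is high-multiplicity \textsc{Bin Packing}, and it is now well understood. Its geometric form is \textsc{Point in Cone}: is a given vector a nonnegative integer combination of the integer points of a given polytope in $\RR^d$? Goemans and Rothvoss~\cite{GR20} solved both problems in time $\enc^{2^{\Oh(d)}}$, where $\enc$ is the bitsize of the input. Kowalik, Lassota, Majewski, Pilipczuk, and Soko\l{}owski~\cite{KLMPS24} gave a matching conditional lower bound for \textsc{Point in Cone}, and Jansen, Ohnesorge, and Pirotton~\cite{JOP26} gave one for \textsc{Bin Packing}. Recently, Koana and Kumabe~\cite{KK26} proved that \textsc{Bin Packing} is fixed-parameter tractable in $d$. Jansen, Ohnesorge, and Schumacher~\cite{JOS26} then obtained the optimal running time $2^{2^{\Oh(d)}}\cdot\enc^{\Oh(1)}$ for both problems.

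These results allow the integer cone to be taken only once. An integer cone is usually not the set of integer points of a convex set, so they do not cover $k=2$. Iterated integer cones have been studied in logic, where they are the Kleene stars of Presburger arithmetic~\cite{PK08}. Haase and Zetzsche~\cite{HZ19} showed that the existential fragment with stars is $\mathsf{NEXP}$-complete, and $\mathsf{NP}$-complete for fixed star height. This leaves open whether tractability in small dimension survives nesting, and at what price. The price need not be high a priori: for multistage stochastic integer programs, a tower of exponentials in the number of stages turned out to be avoidable~\cite{KR22}.

We answer both questions. Write $\exp_0(x)\coloneqq x$ and $\exp_{j+1}(x)\coloneqq 2^{\exp_j(x)}$. The algorithm solves the more general problem \PNC, in which each level is constrained by an arbitrary polytope.

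\begin{theorem}\label{thm:alg}
\PNC{} and \NBP{} can be solved deterministically in time $\exp_{k+1}(\Oh(d))\cdot\enc^{\Oh(1)}$. The hidden constants depend on neither $d$ nor $k$.
\end{theorem}

Every one of these exponentials is needed. As in~\cite{JOS26}, we assume only $\mathsf{NP}\not\subseteq\mathsf{SUBEXP}$, and not the Exponential-Time Hypothesis.

\begin{theorem}\label{thm:lower}
Fix $k\ge1$. Unless $\mathsf{NP}\subseteq\mathsf{SUBEXP}$, \NBP{} with $k$ levels cannot be solved in time $\enc^{\exp_k(o(d))}$, and in particular not in time $\exp_{k+1}(o(d))\cdot\enc^{\Oh(1)}$.
\end{theorem}

If instead $d$ is fixed, we can locate the number of levels at which the problem becomes hard, up to an additive constant.

\begin{theorem}\label{thm:logstar}
For every $d$ there is a constant $c_d$ such that \NBP{} with at most $d$ item sizes is polynomial-time solvable on instances with $k\le\log^*\enc-c_d$. For all sufficiently large constants $d$, it is $\mathsf{NP}$-hard on instances with $k\le\log^*\enc$.
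\end{theorem}

So unless $\mathsf P=\mathsf{NP}$, no running time $f(d,k)\cdot\enc^{\Oh(1)}$ is possible with $f$ elementary. The tower also appears unconditionally in the solutions themselves. For $k=1$, the next theorem corresponds to the $2^d$ support bound of Eisenbrand and Shmonin~\cite{ES06} and the lower bounds of~\cite{GR20,JPT25}.

\begin{theorem}\label{thm:support}
Every \textsc{Yes}-instance of \NBP{} has a packing in which the bins of level $k$ hold at most $\exp_k(8d)$ different multisets of items. For every fixed $k$, there are \textsc{Yes}-instances with arbitrarily large $d$ in which every packing needs $\exp_k(\Omega(d))$ different multisets.
\end{theorem}

In Appendix~\ref{app:stars} we extend Theorem~\ref{thm:alg} to unbounded polyhedra, unions, intersections, and existential quantifiers. Hence satisfiability in existential Presburger arithmetic with stars is fixed-parameter tractable in the number of variables and operations, when the coefficients are given in binary. Without stars, this is Lenstra's theorem~\cite{Len83}.

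We now describe the proofs and what they take from earlier work. Koana and Kumabe~\cite{KK26} describe an integer cone using the integer hulls of residue classes. In~\cite{JOS26} it is observed that $2^d$ classes suffice at a time. Applying this at every level produces integer programs over polytopes that are defined by $k$ nested integer hulls. The usual oracle methods call each level polynomially many times from the level above, so the degree of the polynomial would grow with $k$. This would give neither fixed-parameter tractability nor Theorem~\ref{thm:logstar}.

Our main technical contribution removes this loss. We work with optimization procedures that see the objective only through sign tests, and that make a number of tests \emph{polylogarithmic in the bitsize}. We prove that the polytopes with such procedures are closed under taking integer hulls. The key observation is that the tests made during one optimization certify a small cone of objectives with a common optimum. Inside this cone, the orders of magnitude of the coordinates of the objective are enough to find the hyperplanes on which Lenstra's algorithm should branch. Orders of magnitude can be found by binary search. The argument also uses parametric search~\cite{Meg79,NPT92} and Eisenbrand's idea of moving the objective until the remaining body is just thin~\cite{Eis03}. Sorting slacks by their orders of magnitude is familiar from bounds on the number of vertices of integer hulls~\cite{CHKM92}.

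The lower bounds follow from a self-reduction: at the price of one more level, $d$ item sizes can be replaced by $\Oh(\log d)$ item sizes. Each old item becomes a bin. The idea of storing a list of numbers among the integer points of a polytope of logarithmic dimension is from~\cite{KLMPS24}. We use it in the form with few constraints developed in~\cite{JOP26}, together with aggregation into a knapsack equation as in~\cite{JPT25,JOP26}.

Lower bounds beyond two exponentials are known for model checking~\cite{FG04} and for problems higher in the polynomial hierarchy~\cite{MM16}. Within $\mathsf{NP}$, even two exponentials are uncommon~\cite{Fou24,KLMPS24}. For fixed $k$, \NBP{} is in $\mathsf{NP}$. It therefore provides an $\mathsf{NP}$-complete packing problem with a tight bound at every height of the tower from two upwards.

\section{Preliminaries}

We write $[n]\coloneqq\{1,\dots,n\}$ and $[n]_0\coloneqq\{0,\dots,n-1\}$. The $i$-th coordinate of a vector $x$ is $x(i)$, and $\one$ is the all-ones vector. Logarithms are binary, $\log^{(j)}$ is the $j$-fold logarithm, and $\log^*n$ is the least $j$ with $\log^{(j)}n\le1$. The notation $\poly(D)$ stands for $(2D)^{\Oh(1)}$ with an absolute constant. Polytopes are rational and bounded, and may be empty. Those in the input are given by inequalities with integer coefficients.

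\subparagraph*{Integer cones.}
Let $X\subseteq\ZZ^d$. The \emph{integer cone} $\IntCone(X)$ is the set of all finite sums of points of $X$, with repetitions allowed and including the empty sum. For a positive integer $b$, let $b\odot X$ be the set of such sums with exactly $b$ summands. Thus $q\in b\odot X$ if and only if $(q,b)\in\IntCone(X\times\{1\})$. We also put $*\odot X\coloneqq\IntCone(X)$.

We need three known facts. We recall their proofs, which are short.

\begin{lemma}[\cite{ES06}]\label{lem:es}
Let $\cK\subseteq\RR^D$ be convex. A sum of $n$ points of $\cK\cap\ZZ^D$ is also a sum of $n$ such points of which at most $2^D$ are distinct.
\end{lemma}
\begin{proof}
Minimize the sum of the squared Euclidean norms of the summands. Two distinct summands that agree modulo $2$ could both be replaced by their midpoint, which would decrease this sum.
\end{proof}

For a polytope $\cK\subseteq\RR^D$ and $r\in[D]_0^D$, let $\cK[r]\coloneqq\conv\bigl(\cK\cap(r+D\ZZ^D)\bigr)$.

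\begin{lemma}[\cite{KK26}, see also \cite{BGT97}]\label{lem:idp}
For every integer $n\ge1$, each integer point $z$ of the dilate $n\cdot\cK[r]$ is a sum of $n$ integer points of $\cK[r]$.
\end{lemma}
\begin{proof}
The polytope $\cQ\coloneqq(\cK[r]-r)/D$ has integer vertices, and $z-nr\in nD\cdot\cQ$. Write $z-nr$ as a nonnegative combination of at most $D+1$ vertices of $\cQ$, with coefficients summing to $nD$. The fractional parts of the coefficients sum to an integer $m\le D$. So $z-nr$ is the sum of an integer point $y\in m\cdot\cQ$ and $nD-m$ vertices. Group $y$ with $D-m$ of these vertices, and split the others into groups of $D$. Adding $r$ to the sum of each group gives the required points.
\end{proof}

\begin{lemma}[\cite{GS80}]\label{lem:steinitz}
A minimal nonempty zero-sum multiset of integer vectors from $[-R,R]^d$ has at most $(2dR+1)^d$ elements. Consequently, if $x\in\IntCone(V)$ and $V\cup\{x\}\subseteq[-R,R]^d\cap\ZZ^d$, then $x$ is a sum of at most $(2dR+1)^d$ points of $V$.
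\end{lemma}
\begin{proof}
By the Steinitz lemma, the vectors can be ordered so that all partial sums lie in $[-dR,dR]^d$. By minimality, the nonempty partial sums are distinct. For the second statement, append $-x$ to a shortest representation of $x$.
\end{proof}

\subparagraph*{The problems.} The two problems of this paper are defined as follows.

\begin{tcolorbox}
\PNC

\smallskip
\textbf{Input:} Polytopes $\cP_1,\dots,\cP_k\subseteq\RR^d$, values $b_1,\dots,b_k\in\ZZ_{>0}\cup\{*\}$, and $q\in\ZZ^d$.

\smallskip
\textbf{Question:} Let $X_1\coloneqq\cP_1\cap\ZZ^d$ and $X_{i+1}\coloneqq\cP_{i+1}\cap(b_i\odot X_i)$. Is $q\in b_k\odot X_k$?
\end{tcolorbox}

\begin{tcolorbox}
\NBP

\smallskip
\textbf{Input:} Sizes $s\in\ZZ_{\ge0}^d$, multiplicities $a\in\ZZ_{\ge0}^d$, and positive integers $C_1,\dots,C_k$ and $b_1,\dots,b_k$.

\smallskip
\textbf{Question:} The same, for $\cP_i\coloneqq\{x\in\RR^d\mid 0\le x\le a,\ s\cdot x\le C_i\}$ and $q\coloneqq a$.
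\end{tcolorbox}

In the second problem, $X_i$ is the set of possible contents of a bin of level $i$. The \emph{load} of a bin with content $x$ is $s\cdot x$. We allow different item types to have equal sizes, since merging them only decreases $d$.

A point of $\IntCone(X)$, where $X\subseteq[-R,R]^d\cap\ZZ^d$, has a representation with at most $2d\log(4dR)$ distinct summands~\cite{ES06}. Applying this recursively to the sets $X_i\times\{1\}$ gives certificates of size $\enc^{\Oh(k)}$. So \NBP{} is in $\mathsf{NP}$ for fixed $k$.

\subparagraph*{Subexponential time.}
The class $\mathsf{SUBEXP}$ is $\bigcap_{\varepsilon>0}\mathsf{DTIME}(2^{n^\varepsilon})$. Since \textsc{Subset Sum} is $\mathsf{NP}$-complete, an algorithm for it with running time $2^{\enc^{o(1)}}$ would imply $\mathsf{NP}\subseteq\mathsf{SUBEXP}$.

\section{Algorithm}\label{sec:alg}

In this section we prove Theorem~\ref{thm:alg}. We first develop the optimization procedures, and then apply them to nested cones.

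An \emph{optimizer} for a polytope $\cK\subseteq\RR^D$ is a deterministic algorithm that has access to a hidden vector $c\in\RR^D$ only through \emph{queries}. In a query, it submits a rational vector $w$ and learns the sign of $w\cdot c$. It returns a point of $\cK$ that maximizes $c\cdot x$, or reports that $\cK$ is empty. For $T\ge\max(2,\log S)$, we call it a \emph{$(T,S)$-optimizer} if, for every real vector $c$,
\begin{itemize}
\item it makes at most $T$ queries;
\item each query and the output have bitsize at most $S$; and
\item it runs in time at most $T\cdot S^\gamma$.
\end{itemize}
Here $\gamma$ is a sufficiently large absolute constant. Every vertex of $\cK$ is the output for some $c$, so $\cK\subseteq[-2^S,2^S]^D$.

Consider an operation that builds a polytope from other polytopes and some explicit data, and let $D$ be the largest dimension involved. We call the operation \emph{cheap} if, from $(T,S)$-optimizers for the arguments and from data of bitsize at most $S$, we obtain a $(T^{\poly(D)},2^{\poly(D)}S)$-optimizer for the result. A $(T,S)$-optimizer is also a $(T+p,2^pS)$-optimizer, so data of bitsize $2^{\poly(D)}S$ may be used as well. A composition of a constant number of cheap operations is cheap.

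In all constructions below, the new optimizer calls the old ones $T^{\poly(D)}$ times. Apart from that, it runs $T^{\poly(D)}$ standard polynomial-time routines on inputs of bitsize $T^{\poly(D)}S$. These are linear algebra, linear programming, Hermite normal form, and basis reduction~\cite{Sch86}. As $\gamma$ exceeds their exponents, the required time bound follows, with the \emph{same} $\gamma$. For bitsizes, we use that solving a linear system in $\Oh(D)$ unknowns, over the rationals or the integers, multiplies the bitsize by at most $\poly(D)$.

An optimizer can be run on an explicit vector, since we can answer the queries ourselves. It can also be run on $Mc$ for an explicit matrix $M$, by turning a query $w$ into $M^{\mathsf T}w$. It follows that affine images, Cartesian products, and the operation $\cK\mapsto\conv(\cK\cup\{0\})$ are cheap.

The input polytopes are handled by Clarkson's algorithm~\cite{Cla95}.

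\begin{claim}\label{cl:explicit}
A polytope $\cP\subseteq\RR^d$ given by inequalities of total bitsize at most $L$, where $L\ge4$, has a $((\log L)^{\poly(d)},2^{\poly(d)}L)$-optimizer.
\end{claim}
\begin{claimproof}
Using linear programming, check that $\cP$ is nonempty and find a box containing it. Order points by $c\cdot x$, breaking ties lexicographically. There is a set $B$ of at most $d$ input inequalities such that the best point of $\cP$ is also the best point of the box that satisfies $B$.

Maintain a multiset of inequalities, which initially contains each of the $m\le L$ input inequalities once. In each round, compute a \emph{net}: a set of $\poly(d)$ input inequalities such that any point satisfying all of them violates at most a $1/(3d)$ fraction of the multiset. This can be done deterministically in time $2^{\poly(d)}$ times a fixed polynomial in the bitsize of the multiset~\cite{CM96}. Find the best point $x$ of the box that satisfies the net, by comparing all $2^{\poly(d)}$ vertices. Only this step makes queries. If $x\in\cP$, return $x$. Otherwise, double the multiplicity of every inequality violated by $x$.

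In an unsuccessful round, $x$ is better than the best point of $\cP$, so it violates a member of $B$. After $t$ such rounds, the cardinality of the multiset is therefore between $2^{t/d}$ and $me^{t/(3d)}$. Since $\ln2>2/3$, we get $t\le3d\ln m$, and the cardinality never exceeds $m^2$.
\end{claimproof}

The next claim is a form of multidimensional parametric search~\cite{Meg79,NPT92}.

\begin{claim}\label{cl:slice}
Intersecting a polytope $\cK\subseteq\RR^D$ with an affine subspace $F=\{x\mid Ax=\beta\}$ is cheap.
\end{claim}
\begin{claimproof}
Let $\Pi$ be a $(T,S)$-optimizer for $\cK$. We may assume that $A$ has $m\le D$ rows, and we use recursion on $m$. For $m=0$ we run $\Pi$. For $m\ge1$, define
\[
\ell_x(\mu)\coloneqq c\cdot x+\mu\cdot(Ax-\beta)\qquad\text{for }x\in\RR^D,\ \mu\in\RR^m.
\]
We simulate $\Pi$ as if its hidden vector were $c+A^{\mathsf T}\mu$ for an undetermined $\mu$. Along the way we collect a set $Y\subseteq\cK$.

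Suppose $\Pi$ submits a query $w$, and let $u\coloneqq Aw$. The correct answer for $\mu$ would be the sign of $w\cdot c+u\cdot\mu$. If $u=0$, we answer with the sign of $w\cdot c$. Otherwise, put
\[
\mu_0\coloneqq-\frac{w\cdot c}{u\cdot u}\,u,\qquad F'\coloneqq\{x\mid Ax-\beta\in\RR u\}.
\]
The subspace $F'$ contains $F$ and is given by $m-1$ equations. The vector $c+A^{\mathsf T}\mu_0$ is an explicit linear function of $c$. So we can recursively find a point $y$ that maximizes $\ell_y(\mu_0)$ over $\cK\cap F'$. We add $y$ to $Y$ and write $Ay-\beta=\theta u$. We answer ``negative'' if $\theta\ge0$, and ``positive'' if $\theta<0$.

Before passing an answer to $\Pi$, we check by linear programming that some vector of $\RR^D$ is consistent with it and all previous answers. If not, we stop the simulation. Thus $\Pi$ always obeys its bounds. If $\Pi$ returns a point, we add it to $Y$. If $\Pi$ or a recursive call reports emptiness, then $\cK\cap F$ is empty and we report this.

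Finally, we maximize $c$ over $\conv(Y)\cap F$, or report emptiness if this set is empty. To do so, we list the basic solutions, which are convex combinations of at most $m+1$ points of $Y$, and compare them by queries.

If $\cK\cap F$ is empty, the result is correct because $Y\subseteq\cK$. Otherwise, let $x^\star$ maximize $c$ over $\cK\cap F$. We show that
\begin{equation}\label{eq:dual}
\max_{y\in Y}\ell_y(\mu)\ge c\cdot x^\star\qquad\text{for every }\mu\in\RR^m.
\end{equation}
If all our answers were correct for $\mu$, then $\Pi$ ran to its end, and its output $y$ satisfies $\ell_y(\mu)\ge\ell_{x^\star}(\mu)=c\cdot x^\star$. Otherwise, consider a query whose answer was wrong for $\mu$. The correct answer is the sign of $u\cdot(\mu-\mu_0)$, so our rule implies $\theta\,u\cdot(\mu-\mu_0)\ge0$. The point $y$ found for this query satisfies
\[
\ell_y(\mu)=\ell_y(\mu_0)+\theta\,u\cdot(\mu-\mu_0)\ge\ell_y(\mu_0)\ge\ell_{x^\star}(\mu_0)=c\cdot x^\star.
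\]
This proves~\eqref{eq:dual}. By linear programming duality, $\conv(Y)\cap F$ contains a point of value at least $c\cdot x^\star$, as required.

The recursion has depth at most $D$ and branching at most $T$. Each call inspects at most $(T+2)^{D+1}$ basic solutions. Each step down or up the recursion multiplies the bitsizes of equations, queries, and outputs by at most $\poly(D)$. So the operation is cheap.
\end{claimproof}

We turn to integer hulls. The following is the basic step of Lenstra's algorithm~\cite{Len83}. It does not involve a hidden vector.

\begin{claim}\label{cl:flat}
There is $\omega_D=2^{\Oh(D)}$ with the following property. Given a $(T,S)$-optimizer for a nonempty polytope $\cK\subseteq\RR^D$, in time $T^{\poly(D)}S^\gamma$ one can do one of the following:
\begin{itemize}
\item declare $\cK$ \emph{fat}, in which case $\cK$ contains an integer point; or
\item declare $\cK$ \emph{thin}, and find a nonzero $y\in\ZZ^D$ of bitsize $\poly(D)S$ such that $|y\cdot(x-x')|\le\omega_D$ for all $x,x'\in\cK$.
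\end{itemize}
\end{claim}
\begin{claimproof}
Find some $x_0\in\cK$. For $j=1,\dots,D$, choose a nonzero integer vector $g_j$ orthogonal to $z_1,\dots,z_{j-1}$. With two calls to the optimizer, find $z_j\in\cK-x_0$ that maximizes $|g_j\cdot z_j|$. If the maximum is zero, declare $\cK$ thin with $y\coloneqq g_j$.

Otherwise $z_1,\dots,z_D$ is a basis. Let $x\in\cK$ and write $x-x_0=\sum_j\alpha_jz_j$. Taking the scalar product with $g_j$ gives $|\alpha_j|\le1+\sum_{i>j}|\alpha_i|$, and hence $\sum_j|\alpha_j|\le2^D$. So the width $\max_{x,x'\in\cK}y\cdot(x-x')$ lies between $\nu(y)$ and $2^{D+1}\nu(y)$, where $\nu(y)\coloneqq\max_j|y\cdot z_j|$.

Basis reduction~\cite{LLL82} finds a nonzero integer vector $y$ that minimizes $\nu$ up to a factor of $2^D$. By the flatness theorem~\cite{KL88}, a convex body without integer points has width at most $\varphi_D=\Oh(D^2)$ along some nonzero integer vector. If $\nu(y)>2^D\varphi_D$, we may thus declare $\cK$ fat. Otherwise we declare it thin, with $\omega_D\coloneqq2^{2D+1}\varphi_D$.
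\end{claimproof}

The next claim is the core of the algorithm. It finds hyperplanes to branch on while learning very little about $c$.

\begin{claim}\label{cl:branch}
Let $D\ge1$, and let $\cK\subseteq\RR^D$ be a nonempty polytope with a $(T,S)$-optimizer. Within the resources of a $(T^{\poly(D)},2^{\poly(D)}S)$-optimizer, one can list $2^{\poly(D)}$ hyperplanes with the following property. If $\cK\cap\ZZ^D\ne\emptyset$, then some maximizer of $c$ over $\cK\cap\ZZ^D$ lies on one of them.
\end{claim}
\begin{claimproof}
Query the signs of the coordinates of $c$. If $c=0$, then every point is a maximizer, and we continue with the first unit vector in place of $c$.

\emph{Step 1: a cone around $c$.}
Run the optimizer on $c$ and let $v$ be its output. Let $\Gamma$ be the closure of the set of vectors that give the same answers as $c$ to these queries and to the coordinate queries. The optimizer is deterministic, and optimality of $v$ is a closed condition. Therefore every vector of $\Gamma$ is maximized over $\cK$ at $v$.

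The cone $\Gamma$ lies in an orthant and is defined by at most $T+D$ explicit constraints. So it is generated by its $T^{\poly(D)}$ extreme rays, which we list. We represent each ray by an integer vector $r$ of bitsize $\poly(D)S$ with $r\cdot v\in\ZZ$. By Carath\'eodory's theorem,
\[
c=\lambda_1r_1+\dots+\lambda_nr_n
\]
for some linearly independent rays $r_1,\dots,r_n$ and some $\lambda_1,\dots,\lambda_n>0$, where $n\le D$. We find such rays by trying all independent sets. Each trial takes $\Oh(D)$ queries, because membership in the span is a linear condition on $c$, and the coefficients $\lambda_j$ are explicit linear functions of $c$.

Put $\sigma_j(x)\coloneqq r_j\cdot(v-x)$. These functions are integral on $\ZZ^D$. On $\cK$ they take values in $[0,U]$, where $U$ is a power of two with $\log U=\poly(D)S$. Maximizing $c$ is the same as minimizing $\sum_j\lambda_j\sigma_j$. We put the $n$ hyperplanes $\sigma_j(x)=0$ on the list.

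For the analysis, fix a maximizer $x^\star$ of $c$ over $\cK\cap\ZZ^D$. Let $i$ be an index for which $\lambda_i\sigma_i(x^\star)$ is largest, and let $h\coloneqq\sigma_i(x^\star)$. If $h=0$ we are done, so assume $1\le h\le U$. The algorithm does not know $i$, and performs the remaining steps for every $i\in[n]$.

\emph{Step 2: an explicit substitute for $c$.}
Let $\tau_j$ be the number in $[1/U,U]$ closest to $\lambda_j/\lambda_i$. Let $\rho_j$ be the integer power of two with $\rho_j\le\tau_j<2\rho_j$. Comparing $\lambda_j$ with $2^e\lambda_i$ takes one query. So binary search on the exponent finds $\rho_j$ with $\Oh(\log\log U)=\Oh(T+\log D)$ queries. Define the explicit affine function $f\coloneqq\sum_j\rho_j\sigma_j$. We show that
\begin{equation}\label{eq:approx}
f(x^\star)\le Dh,\qquad\text{and}\qquad f(x)\ge h/2\quad\text{for all }x\in\cK\cap\ZZ^D.
\end{equation}
If $\tau_j\le\lambda_j/\lambda_i$, then $\tau_j\sigma_j(x^\star)\le h$ by the choice of $i$. Otherwise $\tau_j=1/U$, and $\tau_j\sigma_j(x^\star)\le1\le h$. This gives the first inequality.

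For the second, it suffices to show that $\sum_j\tau_j\sigma_j(x)\ge h$. Suppose some $j$ has $\sigma_j(x)>0$ and $\tau_j<\lambda_j/\lambda_i$. Then $\tau_j=U$ and $\sigma_j(x)\ge1$, so the sum is at least $U\ge h$. If there is no such $j$, then the optimality of $x^\star$ gives
\[
\sum_j\tau_j\sigma_j(x)\ge\sum_j\frac{\lambda_j}{\lambda_i}\sigma_j(x)\ge\sum_j\frac{\lambda_j}{\lambda_i}\sigma_j(x^\star)\ge h.
\]

\emph{Step 3: a thin cap.}
For an integer $e$, let $\cK_e\coloneqq\{x\in\cK\mid f(x)\le2^e\}$. Every such cap contains $v$, and $\cK_e=\cK$ for $e\ge E\coloneqq\lceil\log(DU^2)\rceil$. The cap is a projection of $(\cK\times[0,2^e])\cap\{(x,t)\mid f(x)=t\}$. So for $-2\le e\le E$, Claim~\ref{cl:slice} gives an optimizer for it, and we can apply Claim~\ref{cl:flat}.

If $\cK_{-2}$ is declared fat, then by~\eqref{eq:approx} the current index $i$ is not the one fixed in the analysis, and we skip it. Otherwise, we find $e\le E$ such that $\cK_e$ is declared thin, and either $e=E$ or $\cK_{e+1}$ is declared fat. Binary search does this with $\Oh(\log E)=\Oh(T+\log D)$ applications of Claim~\ref{cl:flat}. It keeps a thin lower end and a fat upper end, so the declarations need not be monotone.

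In both cases $\cK_{e+1}$ contains an integer point. By~\eqref{eq:approx} we get $h\le2^{e+2}$, and so $f(x^\star)\le4D\cdot2^e$. Since $f(v)=0$, the point $v+(x^\star-v)/(4D)$ lies in $\cK_e$. Let $y$ be the vector found for $\cK_e$. Then
\[
|y\cdot x^\star-y\cdot v|\le4D\omega_D.
\]
We list the hyperplanes $y\cdot x=z$ for all integers $z$ with $|z-y\cdot v|\le4D\omega_D$. One of them contains $x^\star$.
\end{claimproof}

\begin{claim}\label{cl:hull}
Taking the integer hull $\cK\mapsto\conv(\cK\cap\ZZ^D)$ is cheap.
\end{claim}
\begin{claimproof}
We recursively maximize $c$ over $\cK\cap F\cap\ZZ^D$ for affine subspaces $F$, starting with $F=\RR^D$. If $F\cap\ZZ^D$ or $\cK\cap F$ is empty, we report emptiness. Otherwise, if $F$ is a single point, we return it.

In the remaining case, let $D'\coloneqq\dim F$. Using the Hermite normal form, compute an affine bijection $\psi\colon\RR^{D'}\to F$ that maps $\ZZ^{D'}$ onto $F\cap\ZZ^D$. Apply Claim~\ref{cl:branch} to $\psi^{-1}(\cK\cap F)$ and the objective induced by $c$. Recurse on the images of the listed hyperplanes under $\psi$, and compare the results by queries.

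The recursion has depth at most $D$, and hence $2^{\poly(D)}$ nodes. Each step multiplies the bitsize of $F$ by at most $2^{\poly(D)}$, so this bitsize is always $2^{\poly(D)}S$. At every node, we obtain the optimizer for $\cK\cap F$ by one application of Claim~\ref{cl:slice} to the \emph{original} optimizer for $\cK$. So every node, and therefore the whole recursion, stays within the resources of a $(T^{\poly(D)},2^{\poly(D)}S)$-optimizer.
\end{claimproof}

Now consider an instance of \PNC, and let $L\coloneqq\max(\enc,4)$. Put $\cP_{k+1}\coloneqq\{q\}$. The question is then whether $X_{k+1}\coloneqq\cP_{k+1}\cap(b_k\odot X_k)$ is nonempty. Define $N_1\coloneqq d$ and $N_{i+1}\coloneqq2^{4N_i}$. Since $8N_{i+1}\le2^{8N_i}$, we have
\begin{equation}\label{eq:tower}
8N_i\le\exp_{i-1}(8d).
\end{equation}
Let $\pi$ denote the projection onto the first $d$ coordinates.

\begin{claim}\label{cl:family}
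For every $i\in[k+1]$ there is a family $\Fam_i$ of at most $2^{N_i}$ polytopes in $\RR^{D_i}$, where $d\le D_i\le N_i$, such that
\[
X_i=\bigcup_{\cK\in\Fam_i}\pi(\cK\cap\ZZ^{D_i}).
\]
For each member, we can construct a $((\log L)^{\poly(N_i)},2^{\poly(N_i)}L)$-optimizer.
\end{claim}
\begin{claimproof}
For $i=1$, take $\Fam_1\coloneqq\{\cP_1\}$ and use Claim~\ref{cl:explicit}. Suppose that $\Fam_i$ has been defined, and write $D\coloneqq D_i$. If $b_i\ne*$, put $b\coloneqq b_i$. Otherwise, put $b\coloneqq(2dR+1)^d$, where the integer $R=2^{\poly(d)L}$ bounds all coordinates in $\cP_i$ and $\cP_{i+1}$. By Lemma~\ref{lem:steinitz}, in both cases each point of $X_{i+1}$ is a sum of at most $b$ points of $X_i$.

A \emph{choice} assigns a residue $r_{\cK,j}\in[D]_0^D$ to each pair $(\cK,j)\in\Fam_i\times[2^D]$. For every choice, the family $\Fam_{i+1}$ contains the polytope of all tuples $(p,(z_{\cK,j},n_{\cK,j})_{\cK,j})$ such that
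\begin{gather*}
p\in\cP_{i+1},\qquad (z_{\cK,j},n_{\cK,j})\in\conv\bigl(\{0\}\cup b\cdot(\cK[r_{\cK,j}]\times\{1\})\bigr)\quad\text{for all }\cK,j,\\
p=\sum_{\cK,j}\pi(z_{\cK,j}),\qquad \sum_{\cK,j}n_{\cK,j}=b.
\end{gather*}
The last equation is omitted if $b_i=*$. We have
\[
D_{i+1}=d+|\Fam_i|\,2^D(D+1)\le N_{i+1},\qquad\log|\Fam_{i+1}|\le|\Fam_i|\,2^DD\log D\le N_{i+1}.
\]

Take an integer point of one of these polytopes. By Lemma~\ref{lem:idp}, each $z_{\cK,j}$ is a sum of $n_{\cK,j}$ integer points of $\cK$. Their projections lie in $X_i$, so $p\in X_{i+1}$.

Conversely, write $p\in X_{i+1}$ as a sum of $b$ points of $X_i$, or of at most $b$ points if $b_i=*$. Lift each summand to an integer point of some $\cK\in\Fam_i$. By Lemma~\ref{lem:es}, we may assume that at most $2^D$ distinct points are used in each $\cK$. For the $j$-th of them, let $r_{\cK,j}$ be its residue, $n_{\cK,j}$ its multiplicity, and $z_{\cK,j}$ the sum of its copies. Set the unused variables to zero. This gives an integer point that projects to $p$.

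It remains to bound the optimizers. We have $\cK[r]=r+D\cdot\conv\bigl(((\cK-r)/D)\cap\ZZ^D\bigr)$. So each new polytope arises from $\cP_{i+1}$ and the members of $\Fam_i$ through a constant number of layers of cheap operations, by Claims~\ref{cl:slice} and~\ref{cl:hull}. Passing from $i$ to $i+1$ thus raises $T$ to the power $\poly(N_{i+1})$ and multiplies $S$ by $2^{\poly(N_{i+1})}$. Since $2N_{j+1}\ge(2N_j)^2$, we have $\prod_{j\le i}2N_j\le(2N_i)^2$. Hence the stated bounds hold with absolute constants.
\end{claimproof}

We can now prove Theorem~\ref{thm:alg}. Let $N\coloneqq N_{k+1}$. The members of the families are specified by their choices, which can be listed in time $2^{\poly(N)}$. For each $\cK\in\Fam_{k+1}$, run the optimizer for its integer hull on any explicit objective, and accept if some run returns a point. This is correct by Claim~\ref{cl:family}. The running time is
\[
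(\log L)^{\poly(N)}\cdot2^{\poly(N)}\cdot L^\gamma.
\]
For every $g\ge0$ we have $g\log\log L\le g^2+(\log\log L)^2$, and so $(\log L)^g\le2^{g^2}L^{\Oh(1)}$. The running time is therefore $2^{\poly(N)}L^{\Oh(1)}$. By~\eqref{eq:tower} and $k\ge1$, we have $\poly(N)\le\exp_k(\Oh(d))$. This completes the proof of Theorem~\ref{thm:alg}.

\section{Reduction}\label{sec:red}

In this section we prove Theorems~\ref{thm:lower}, \ref{thm:logstar}, and~\ref{thm:support}. The first two claims adapt the gadgets of~\cite{KLMPS24,JOP26,JPT25}. Together they store an arbitrary list in a knapsack equation with logarithmically many variables.

We call a system of linear inequalities with integer coefficients \emph{boxed} if it includes the bounds $0\le x\le U$ for every variable $x$, for some integer $U$.

\begin{claim}\label{cl:list}
Let $N=2^h$ with $h\ge1$, and let $\alpha_j,\beta_j\in[R]_0$ for $j\in[N]_0$, where $R\ge2$. In polynomial time one can compute a boxed system with $\Oh(h)$ variables and inequalities, together with all its integer solutions $p_0,\dots,p_{N-1}$. They satisfy $p_j(1)=\alpha_j$ and $p_j(2)=\beta_j$. All numbers have $\Oh(N\log R)$ bits.
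\end{claim}
\begin{claimproof}
Let $G\coloneqq R^2$ and $U\coloneqq G^N$. The variables are $x(1),x(2),z_0,\dots,z_h$ and $u_i,v_i,\varepsilon_i$ for $i\in[h]$, all bounded by $0$ and $U$. We require
\[
z_h=\sum_{j\in[N]_0}(\alpha_j+R\beta_j)G^j,\qquad z_0=x(1)+R\,x(2),\qquad x(1)\le R-1,
\]
and, for every $i\in[h]$,
\begin{gather*}
z_i=u_i+G^{2^{i-1}}v_i,\qquad u_i\le G^{2^{i-1}}-1,\qquad\varepsilon_i\le1,\\
|z_{i-1}-u_i|\le U\varepsilon_i,\qquad|z_{i-1}-v_i|\le U(1-\varepsilon_i).
\end{gather*}
Thus $u_i$ and $v_i$ are the lower and upper halves of the $2^i$ digits of $z_i$ in base $G$, and the bit $\varepsilon_i$ selects which half becomes $z_{i-1}$. Each choice of the bits extends to exactly one integer solution. In it, $z_0=\alpha_j+R\beta_j$ for $j=\sum_i\varepsilon_i2^{i-1}$.
\end{claimproof}

\begin{claim}\label{cl:knapsack}
Given a boxed system of $m$ inequalities in $r$ variables, one can compute in polynomial time a vector $w\in\ZZ_{>0}^{r+m+1}$, a positive integer $W$, and an affine map $\phi\colon\RR^r\to\RR^{r+m+1}$ with integer coefficients, such that:
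\begin{itemize}
\item for all $x\in\RR^r$, the vector $\phi(x)$ starts with $x$ and satisfies $w\cdot\phi(x)=W$; and
\item $\phi$ maps the integer solutions of the system onto $\{y\in\ZZ_{\ge0}^{r+m+1}\mid w\cdot y=W\}$.
\end{itemize}
The bit-length of the numbers grows by a factor of $\poly(m)$.
\end{claim}
\begin{claimproof}
Let $\phi(x)$ consist of $x$, the slacks of the $m$ inequalities, and one more coordinate that makes $\one\cdot\phi(x)=M$. Since the system is boxed, we can choose $M\ge1$ so large that the last coordinate is nonnegative on all solutions. The images of the integer solutions are then the nonnegative integer solutions of $\one\cdot y=M$ and of $m$ further equations $E_i\cdot y=f_i$.

By adding multiples of the first equation to the others, we may assume that all $f_i$ and all entries of the $E_i$ lie in $[0,\Delta]$ for some integer $\Delta\ge1$. Put $G\coloneqq\Delta M+1$ and
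\[
w\coloneqq G^m\one+\sum_{i\in[m]}G^{i-1}E_i,\qquad W\coloneqq G^mM+\sum_{i\in[m]}G^{i-1}f_i.
\]
The equations imply $w\cdot y=W$. Conversely, let $y$ be a nonnegative integer vector with $w\cdot y=W$. As $W<G^m(M+1)$, we have $\one\cdot y\le M$, and so $E_i\cdot y<G$ for all $i$. Comparing digits in base $G$ recovers all the equations.
\end{claimproof}

The next claim gives the case $k=1$ of Theorem~\ref{thm:lower}, which is due to~\cite{JOP26}. We include a proof because Theorem~\ref{thm:logstar} needs a many-one reduction.

\begin{claim}\label{cl:base}
An instance of \textsc{Subset Sum} with $n\ge2$ numbers can be transformed in polynomial time into an equivalent instance of \NBP{} with one level and $\Oh(\log n)$ item types.
\end{claim}
\begin{claimproof}
Pad the numbers with zeros to a list $\alpha_0,\dots,\alpha_{N-1}$, where $N$ is a power of two with $2n\le N<4n$. The question is now whether some $n$ entries of the list sum to the target $t$. Apply Claim~\ref{cl:list} with $\beta_j\coloneqq(N+1)^j$. Add two variables $\eta,\xi\in[0,U]$ and the inequalities
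\[
\eta\le1,\qquad\xi\le U\eta,\qquad0\le x(1)-\xi\le U(1-\eta).
\]
The integer solutions are $(p_j,0,0)$ and $(p_j,1,\alpha_j)$ for $j\in[N]_0$. Apply Claim~\ref{cl:knapsack} to this system. The new instance has $N$ bins of capacity $W$, sizes $w$, and multiplicities
\[
a\coloneqq\phi\Bigl(\sum_jp_j,\,n,\,t\Bigr)+(N-1)\,\phi(0).
\]
As $\phi$ is affine and injective, the images of $N$ points sum to $a$ if and only if the points sum to $(\sum_jp_j,n,t)$. So a solution of \textsc{Subset Sum} gives a packing. In particular, if $a$ has a negative entry, we may output a fixed \textsc{No}-instance.

Conversely, since $w\cdot a=NW$, every bin of a packing is full. Its content is therefore the image of an integer solution. Reading the sum of the second coordinates in base $N+1$ shows that each index $j$ is used exactly once. The indices used with $\eta=1$ then select $n$ entries that sum to $t$.
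\end{claimproof}

We now trade item types for levels. The \emph{length} of an instance is the bit-length of the largest number among its sizes, multiplicities, capacities, and the product $b_1\cdots b_k$.

\begin{claim}\label{cl:compress}
An instance of \NBP{} with $d\ge2$ item types and $k$ levels can be transformed in polynomial time into an equivalent instance with $\Oh(\log d)$ item types and $k+1$ levels. The length grows by a factor of $d^{\Oh(1)}$.
\end{claim}
\begin{claimproof}
Let $b_0\coloneqq\max(1,\one\cdot a)$ and $n\coloneqq b_0b_1\cdots b_k$. Add items of size zero until there are $n$ items in total. The instance is feasible if and only if it now has a packing with exactly $b_0$ items in every bin of level $1$. Add types of multiplicity zero until the number of types is a power of two $N=\Oh(d)$. Denote the sizes and multiplicities by $s_j$ and $a_j$ for $j\in[N]_0$.

Apply Claims~\ref{cl:list} and~\ref{cl:knapsack} with $\alpha_j\coloneqq s_j$ and $\beta_j\coloneqq(n+1)^j$. We obtain an equation $w\cdot y=W$ in $\Oh(\log d)$ variables. Its nonnegative integer solutions are $y_0,\dots,y_{N-1}$, where
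\[
y_j(1)=s_j\qquad\text{and}\qquad y_j(2)=(n+1)^j.
\]
The new instance has one item type per variable. Let $H\coloneqq1+\max_js_j$. The new sizes and multiplicities are
\[
s'\coloneqq Hw+(1,0,\dots,0),\qquad a'\coloneqq\sum_ja_jy_j.
\]
We put $b_0$ bins of a new level $0$ into every bin of level $1$, so there are $n$ new bins. The capacities are
\[
C_0'\coloneqq HW+H-1,\qquad C_i'\coloneqq C_i+b_0\cdots b_{i-1}\cdot HW\quad\text{for }i\in[k].
\]
The bound on the length follows from the two claims.

Take a packing of the old instance with $b_0$ items in each bin of level $1$. Replace every item of type $j$ by a bin of level $0$ with content $y_j$. This bin has load $HW+s_j\le C_0'$. The load of a bin of level $i\ge1$ grows by exactly $C_i'-C_i$. So we obtain a packing of the new instance.

Conversely, we show that every packing of the new instance arises in this way. If $y$ is the content of a bin of level $0$, then $H\,w\cdot y\le s'\cdot y<H(W+1)$, and so $w\cdot y\le W$. There are $n$ such bins and $w\cdot a'=nW$, so equality holds for all of them. Thus every content is one of the vectors $y_j$.

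Let $n_j$ be the number of bins with content $y_j$. The second coordinate gives
\[
\sum_jn_j(n+1)^j=\sum_ja_j(n+1)^j.
\]
Since $0\le n_j,a_j\le n$, we get $n_j=a_j$ for all $j$. Replace every bin with content $y_j$ by an item of type $j$. This lowers each load on level $i$ by $C_i'-C_i$, and gives a packing of the old instance.
\end{claimproof}

We are ready to prove the remaining theorems. Let $\kappa\ge1$ be a constant such that Claims~\ref{cl:base} and~\ref{cl:compress} produce at most $\kappa\log n$ and $\kappa\log d$ item types, respectively. Start from an instance of \textsc{Subset Sum} with $n$ numbers. Apply Claim~\ref{cl:base} once, and then Claim~\ref{cl:compress} repeatedly. Let $\mathcal I_j$ be the resulting instance with $j$ levels.

For $x\ge2\kappa$ we have $\kappa\log(2\kappa x)\le2\kappa\log x$. By induction, $\mathcal I_j$ has at most $2\kappa\log^{(j)}n$ item types for all $j\le J$, where $J$ is the least positive integer with $\log^{(J)}n<2\kappa$. Note that $J\le\log^*n$. Over these steps, the length grows by a factor of at most
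\[
\prod_{j\le J}\bigl(2\kappa\log^{(j)}n\bigr)^{\Oh(1)}=n^{\Oh(1)}.
\]
So all of $\mathcal I_1,\dots,\mathcal I_J$ are computed in polynomial time.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For fixed $k$ and large $n$ we have $k\le J$, so $\mathcal I_k$ has $d=\Oh(\log^{(k)}n)$ item types. Then $\exp_k(o(d))=n^{o(1)}$. Let $L\ge n$ be the bitsize of the \textsc{Subset Sum} instance. An algorithm as in the statement would solve it in time $L^{n^{o(1)}}\cdot L^{\Oh(1)}=2^{L^{o(1)}}$. This implies $\mathsf{NP}\subseteq\mathsf{SUBEXP}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:logstar}]
For fixed $d$, choose $c_d$ so that the term $\Oh(d)$ in Theorem~\ref{thm:alg} is at most $\exp_{c_d-2}(1)$. If $k\le\log^*\enc-c_d$, then
\[
\exp_{k+1}(\Oh(d))\le\exp_{\log^*\enc-1}(1)<\enc.
\]
So the algorithm runs in polynomial time.

For hardness, use the instance $\mathcal I_J$. It has at most $4\kappa^2$ item types and at most $\log^*n$ levels. The capacity in Claim~\ref{cl:base} satisfies $W\ge U\ge2^n$, and Claim~\ref{cl:compress} only increases capacities. So $\mathcal I_J$ has $\enc\ge n$, and hence $J\le\log^*\enc$. (If Claim~\ref{cl:base} outputs its fixed \textsc{No}-instance, we stop there.)
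\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:support}]
For the upper bound, lift the contents of the bins of level $k$ to integer points of members of $\Fam_k$, using Claim~\ref{cl:family}. Then apply Lemma~\ref{lem:es} within each member. By~\eqref{eq:tower}, this leaves at most $2^{N_k}\cdot2^{N_k}\le\exp_k(8d)$ different contents.

For the lower bound, take $n$ items of sizes $1,\dots,n$. The construction of Claim~\ref{cl:compress} also applies when the old instance has no levels and no constraints. It then creates a feasible instance with $n$ bins, and in every packing their loads are $HW+1,\dots,HW+n$. Apply the construction $k-1$ more times. As shown in its proof, each new packing comes from an old one, with all loads on the top level shifted by the same amount. We obtain a \textsc{Yes}-instance with $k$ levels and $\Oh(\log^{(k)}n)$ item types, in which the $n$ bins of level $k$ always have pairwise different loads.
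\end{proof}

\appendix

\section{Presburger Arithmetic with Stars}\label{app:stars}

An \emph{atom} is a set $\{x\in\ZZ^d\mid Ax\le\beta\}$, which may be infinite. An \emph{expression} is a tree that combines atoms using the operations $X\cup Y$, $X\cap Y$, $\IntCone(X)$, and $\exists_jX$. The last of these is the set of integer points that agree with some point of $X$ outside coordinate $j$. The \emph{star height} is the largest number of $\IntCone$ operations on a path from the root to a leaf. Expressions are a syntactic variant of the existential Presburger formulas with stars of~\cite{HZ19}.

\begin{theorem}\label{thm:stars}
Given an expression in dimension $d$ with $n$ nodes and star height $k\ge1$, one can decide in time $\exp_{k+1}(\Oh(n^2d))\cdot\enc^{\Oh(1)}$ whether it defines a nonempty set.
\end{theorem}

\begin{proof}
We first reduce to bounded sets, using estimates on semilinear sets in the style of~\cite{HZ19}. All norms are maximum norms.

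\begin{claim}\label{cl:truncate}
There is an integer $\Delta$ with $\log\Delta=\poly(d)^n\cdot\enc$ such that the answer does not change if the set at every node is intersected with $[-\Delta,\Delta]^d$.
\end{claim}
\begin{claimproof}
For an integer $R\ge2$, call a set \emph{$R$-semilinear} if it is a union of sets $u_i+\IntCone(V_i)$, where the $u_i$ and all elements of the $V_i$ are integer vectors of norm at most $R$. Atoms are $2^{\poly(d)\enc}$-semilinear~\cite[Chapters 16 and 17]{Sch86}. We check that each operation turns $R$-semilinear sets into an $R^{\poly(d)}$-semilinear set.

For unions this is clear. For $\exists_j$, add the $j$-th unit vector and its negative to every $V_i$.

For intersections, let $x$ lie in both $u+\IntCone(V)$ and $u'+\IntCone(V')$. The two representations of $x$ give a zero-sum multiset that consists of $u-u'$ and of elements of $V$ and $-V'$. Split it into minimal zero-sum parts. By Lemma~\ref{lem:steinitz}, each has at most $(4dR+1)^d$ elements. The part containing $u-u'$ gives a point of the intersection, and every other part gives a vector of $\IntCone(V)\cap\IntCone(V')$. All these have norm $R^{\poly(d)}$, and they sum to $x$.

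For cones, if $X=\bigcup_i(u_i+\IntCone(V_i))$, then
\begin{equation}\label{eq:star}
\IntCone(X)=\bigcup_{I\colon|I|\le(2R+1)^d}\Bigl(\sum_{i\in I}u_i+\IntCone\Bigl(\bigcup_{i\in I}(\{u_i\}\cup V_i)\Bigr)\Bigr).
\end{equation}
The inclusion $\supseteq$ is clear. For $\subseteq$, take the indices used by a given sum. At most $(2R+1)^d$ of them suffice to obtain the same union of the sets $\{u_i\}\cup V_i$.

Hence the sets at all nodes are $R$-semilinear for some $R$ with $\log R=\poly(d)^n\cdot\enc$. If the set at the root is nonempty, it contains a point of norm at most $R$.

Now consider a point $x$ of norm at most $B$ in the set at some node, where $B\ge R$. We show that $x$ is obtained from points of norm $B^{\poly(d)}$ in the sets at the children. For unions and intersections, $x$ itself will do. In the other two cases, use the representations above. By Lemma~\ref{lem:steinitz}, $x$ needs only $B^{\poly(d)}$ summands from the integer cone in its representation. For $\exists_j$, delete the added unit vectors from this sum. For~\eqref{eq:star}, attach each summand from $V_i$ to the term $u_i$, and treat each further summand $u_i$ as a separate point of $X$. Repeating this argument down the tree, whose depth is at most $n$, gives $\Delta$.
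\end{claimproof}

Let $\mathcal B\coloneqq[-\Delta,\Delta]^d$. We describe the truncated set at each node by a family of polytopes, as in Claim~\ref{cl:family}. Let $N(X)$ bound both the dimension and the logarithm of the cardinality of the family for $X$.
\begin{itemize}
\item A truncated atom is given by one explicit polytope, so $N=d$.
\item For $X\cup Y$, take the union of the two families, padding with zero coordinates. For $X\cap Y$, take all pairwise products, and equate the first $d$ coordinates of the two factors. In both cases $N\le N(X)+N(Y)$.
\item For $\exists_jX$, take the product of $\mathcal B$ with each member, and equate the first $d$ coordinates of the two factors except the $j$-th. Then $N\le N(X)+d$.
\item For $\IntCone(X)$, use the step of Claim~\ref{cl:family} with $\cP_{i+1}=\mathcal B$, $b_i=*$, and $R=\Delta$. Then $N\le2^{4N(X)}$.
\end{itemize}
So nodes of star height at most $j$ have $N\le M_j$, where $M_0\coloneqq nd$ and $M_{j+1}\coloneqq n2^{4M_j}\le2^{5M_j}$. As in~\eqref{eq:tower}, we get $M_k\le\exp_k(10nd)$.

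Every node uses a constant number of layers of cheap operations. So the integer hulls of the polytopes at the root have $((\log L)^g,2^gL)$-optimizers, where $g=\poly(M_k)^n\le\exp_k(\Oh(n^2d))$ and $L=\poly(d)^n\cdot\enc$. Testing all of them for emptiness takes the claimed time, by the calculation at the end of Section~\ref{sec:alg}.
\end{proof}

\end{document}
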